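# Strategy-Proof Baselines for Incentive-Based Demand Response: Exact Limits and Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurate a Demand Response (DR) baseline can be when the consumer must have no incentive to manipulate it. Baselines are learned from past consumption, so a forward-looking consumer gains by inflating its load. Existing learning schemes only bound this effect. We show that it can be removed exactly, for every utility function, and in only one way. Up to a fixed offset, a baseline rule is strategy-proof if and only if it is a forecast passed through an all-pass filter with zeros at the consumers' discount factors. This yields the minimum mean-square error for general load processes. For a random-walk baseline with step variance $\nu^2$ and discount factor $\gamma$, the minimum is $\nu^2(1+\gamma)/(1-\gamma)$. For Gaussian loads, no mechanism, even one with self-reports and nonlinear tariffs, buys the same reduction with a less volatile consumer gain. If $\gamma$ is only known to lie in an interval, holding manipulation to a fraction $\varepsilon$ costs $\nu^2(\kappa\log(1/\varepsilon)+\mathcal O(1))$, and we compute $\kappa$. Finally, we give an exactly strategy-proof online algorithm that knows neither the utility nor the load process, has minimax optimal regret, and reaches the minimum day-ahead error on bounded stationary loads.

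## I. Introduction

Demand Response (DR) lets a power system meet scarcity by lowering demand instead of raising supply. In incentive-based DR, the System Operator (SO) pays a consumer for each kWh by which its load falls below a baseline. The baseline stands for the load that would have occurred without the payment. Since that load is unobserved, it is estimated from the consumer's meter history.

A baseline has to follow the load as habits, occupancy and equipment change. But a baseline that follows the load also rewards the consumer for raising it [2]–[4]. Suppose that events are called daily and the baseline is the average of the last ten days. A consumer with daily discount factor $0.99$ then recovers, through later baselines, 95% of the reward that it gives up by using one more kWh.

Muthirayan and Khargonekar [1] posed baseline estimation as online learning against such a consumer. For a quadratic utility and a constant mean baseline, they report $\mathcal O((\log T)^2)$ regret in operating cost over $T$ days. Their consumer still manipulates its load. They motivate online learning by changing conditions, and they leave general utilities open. This raises a basic question. Which rules can learn from a consumer without giving it any reason to cheat, and how accurate can they be?

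**Contribution**: We answer both parts of this question.

1. We characterize all strategy-proof rules, linear or not, and find their exact minimum error (Theorem 1).
2. For Gaussian loads, we show that the resulting limit binds every mechanism at the consumer's best response (Theorem 2).
3. For an uncertain discount factor, we find the exact trade-off between error and manipulation, together with its sharp logarithmic law (Theorem 3).
4. We give a strategy-proof online algorithm for arbitrary utilities and drifting baselines, with a matching regret lower bound (Theorem 4).

### A. Related Works

*Baseline estimation* methods, such as the recent synthetic control method [5], aim at accuracy. The works [3], [4] compute the consumer's response to given averaging rules. *Reporting approaches* [6], [7] elicit baselines that are deterministic or i.i.d. To our knowledge, no limit that holds for all rules was known for a drifting baseline.

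*Learning with non-myopic agents* was studied for auctions in [8]. The general method of [9] withholds data for a period, so that the agent best responds approximately. Recent work obtains optimal pricing regret for a fixed valuation using menus [10], and optimal regret under a given manipulation budget [11]. In these works the agent's type is fixed or i.i.d., so old data remain useful. Under drift, each day of delay costs accuracy, and our results show that a pure delay is not optimal.

*Dynamic contracting* supplies two ideas that we use. One is that incentives pin down the present value of transfers to a risk-neutral agent [12]. Such restrictions are treated by transfer functions in linear models in [13], [14]. The other is the dynamic envelope argument [15]. Linear scores of manipulable Gaussian signals are designed in [16], [17].

*Control and learning theory* supply the remaining tools. All-pass factorization is standard for linear time-invariant plants, where the sum in (8) below is the tracking limit caused by nonminimum-phase zeros [18]. Here the zeros come from incentives, and the limit holds for nonlinear rules. Our algorithm builds on exponential weights [19]. Fast rates for quadratic losses with memory also appear in online control [20].

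**Notation**: $\mathcal S$ is the set of real sequences $(x_t)_{t\ge1}$ of at most polynomial growth, and $x_{1:t}=(x_1,\dots,x_t)$. A filter is a real power series $\Psi(z)=\sum_{k\ge0}\psi_kz^k$, acting by $(\Psi x)_t=\sum_{k<t}\psi_kx_{t-k}$. If its coefficients decay geometrically, we also set $(\Psi^*x)_t=\sum_{k\ge0}\psi_kx_{t+k}$. We write $\|\Psi\|^2=\sum_k\psi_k^2$. For $\gamma\in[0,1)$, the Cauchy–Schwarz inequality gives

$$\|\Psi\|^2\ge(1-\gamma^2)\Psi(\gamma)^2. \tag{1}$$

The all-pass factor and the horizon associated with $\gamma$ are

$$B_\gamma(z)=\frac{z-\gamma}{1-\gamma z},\qquad H_\gamma=\frac{1+\gamma}{1-\gamma}.$$

## II. Demand Response Formulation

### A. DR Setting

Consumers are settled separately, so we consider one of them. On day $t$ it consumes $q_t$ and receives

$$P_t=p(\hat b_t-q_t),$$

where $p>0$ is the price (reward/kWh) and $\hat b_t$ is the assigned baseline. As in [1], the payment can be negative. We take $p$ as given; in the model of [1], the optimal price is known to be half the procurement cost. Loads are measured from a reference level, and consumption paths lie in $\mathcal S$.

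A *rule* is a measurable map $q\mapsto\hat b(q)$ from $\mathcal S$ to $\mathcal S$ in which $\hat b_t$ depends only on $q_{1:t}$. It is *day-ahead* if $\hat b_t$ depends only on $q_{1:t-1}$. Rules may be nonlinear and time-varying. The SO commits to its rule in advance.

### B. Consumer Model

On day $t$, the consumer chooses a plan that maximizes the expectation of

$$\mathcal U_t(q)+\sum_{k\ge0}w_kP_{t+k}. \tag{2}$$

The utility $\mathcal U_t$, net of the retail bill, is arbitrary. It may be random, and it may couple different days, as a battery does. The weights are $w_k=\gamma^k$ for *discount factor* $\gamma$, or $w_k=\mathbf 1\{k\le m\}$ for *look-ahead* $m$. Both cases are considered in [1].

The true baseline $b_t$ is the load on day $t$ without the payment. The consumer's *unmanipulated* consumption is its optimal response when the assigned baselines are fixed.

A *quadratic consumer* observes $b_t$ on day $t$ and has $\mathcal U_t(q)=-\frac d2\sum_kw_k(q_{t+k}-b_{t+k})^2$. This is the model of [1] up to constants, except that $b$ can now be any process. Its unmanipulated consumption is $b_t-p/d$.

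**Definition 1.** A rule is *$\varepsilon$-proof* for the weights $w$ if, for every $t$ and all paths $q,q'$ that agree before day $t$,

$$\Big|\sum_{k\ge0}w_k\big(\hat b_{t+k}(q)-\hat b_{t+k}(q')\big)\Big|\le\varepsilon\sum_{k\ge0}w_k|q_{t+k}-q'_{t+k}|. \tag{3}$$

It is *strategy-proof* if this holds with $\varepsilon=0$.

*Remark 1 (Meaning of the Definition).* Let $\Phi(q)=\sum_kw_k\hat b_{t+k}(q)$. Under a strategy-proof rule, $\Phi$ is a constant in (2), so every consumer ranks its plans exactly as under a fixed baseline.

Nothing weaker suffices, even for quadratic consumers. Suppose that none of them, whatever its known sequence $b$, gains by leaving its unmanipulated path. Then $|\Phi(q)-\Phi(q')|\le\frac d{2p}\sum_kw_k(q_{t+k}-q'_{t+k})^2$. Cutting the segment from $q$ to $q'$ into many equal pieces gives $\Phi(q)=\Phi(q')$.

An $\varepsilon$-proof rule hides a subsidy of at most $\varepsilon p$ per kWh. A quadratic consumer then stays within $\varepsilon p/d$ of its unmanipulated load, which is a fraction $\varepsilon$ of the intended reduction.

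### C. System Operator's Objective

Subject to (3), the SO minimizes the long-run error

$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E(\hat b_t-b_t)^2,$$

evaluated on unmanipulated consumption. For a strategy-proof rule, this is the actual consumption.

We obtain closed forms for *linear loads*

$$b_t=\sum_{s=1}^th_{t-s}\xi_s,\qquad h(z)=\sum_{k\ge0}h_kz^k. \tag{4}$$

Here the $\xi_s$ are i.i.d. with mean $0$, variance $1$ and finite fourth moment, $h_0\ne0$, and $h_k$ grows at most polynomially. The *random walk* has $h_k=\nu$ for all $k$.

In Theorems 1–3, the SO knows the law of the load and, for a quadratic consumer, the value of $d$. This only strengthens the lower bounds. Theorem 4 needs neither.

*Remark 2 (Error Criterion).* Under a strategy-proof rule, the SO's daily cost and the consumer's daily gain both differ from their full-information values by $p(\hat b_t-b_t)$. The regret in [1] adds these errors with their signs, so over-payments cancel under-payments. In fact, the price perturbations in [1] are summable, and the variance of the estimate there does not tend to zero. The criterion $\mathcal E$ counts errors of both signs.

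## III. Strategy-Proof DR Mechanism

This section states the results and the algorithm. The proofs are in Section IV.

### A. All Strategy-Proof Rules

Fix an integer $n\ge0$ and a finite set $\Gamma\subset(0,1)$. Let the population $\mathcal W$ consist of the look-aheads $0,\dots,n-1$ and the discount factors in $\Gamma$. Taking $n\ge1$ forces the rule to be day-ahead. Define

$$\Theta(z)=z^n\prod_{\gamma\in\Gamma}B_\gamma(z)=\sum_{k\ge0}\theta_kz^k.$$

**Theorem 1.**

*(a) A rule is strategy-proof for all of $\mathcal W$ if and only if*
$$\hat b(q)=b^\circ+\Theta\,a(q)$$
*for some fixed sequence $b^\circ\in\mathcal S$ and some rule $a$.*

*(b) Consider any consumer for which $\mathbb Eb_t^4$ grows at most polynomially, and let $y=\Theta^*b$. The minimum of $\mathcal E$ over these rules is*

$$\mathcal E^*=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\operatorname{Var}(y_t\mid q_{1:t}). \tag{5}$$

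*It is attained by $b^\circ=0$ and $a_t=\mathbb E[y_t\mid q_{1:t}]$, truncated at $\pm t^C$ for a large constant $C$.*

*(c) For a quadratic consumer with a linear load,*

$$\mathcal E^*=(1-\gamma^2)h(\gamma)^2\quad\text{if }\Theta=B_\gamma, \tag{6}$$

$$\mathcal E^*=h_0^2+\frac{1-\gamma^2}{\gamma^2}\big(h(\gamma)-h_0\big)^2\quad\text{if }\Theta=zB_\gamma. \tag{7}$$

*For the random walk and every $\mathcal W$,*

$$\mathcal E^*=\nu^2\Big(n+\sum_{\gamma\in\Gamma}H_\gamma\Big). \tag{8}$$

The first term of (7) is the ordinary day-ahead prediction error. The second is the exact price of strategy-proofness.

*Remark 3 (Implementation).* For one discount factor, the filter is the recursion

$$\hat b_t=(1+\gamma)L_t-\gamma a_t,\qquad L_{t+1}=\gamma L_t+(1-\gamma)a_t, \tag{9}$$

where $L_1$ is a constant and $a_t$ is any day-ahead forecast. Thus any forecasting method becomes strategy-proof when its output is reflected about its own moving average. The resulting rule also covers quasi-hyperbolic consumers with long-run factor $\gamma$, since (3) is preserved under nonnegative combinations of weights.

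The negative coefficient in (9) is unavoidable. If a nondecreasing rule, such as an average, is strategy-proof for some $\gamma>0$, then raising consumption can raise no baseline. Such a rule is constant.

### B. Arbitrary Mechanisms

One might hope to beat (6) by collecting reports, using nonlinear tariffs, or tolerating some manipulation. We therefore let the consumer send arbitrary messages. We let $P_t$ be any measurable function of the messages and loads up to day $t$ and of the SO's randomization.

For a quadratic consumer, write $r_t=b_t-q_t$ for the reduction and $G_t=P_t-\frac d2r_t^2$ for the gain from participating. Under a strategy-proof rule,

$$r_t=p/d,\qquad G_t=\frac{p^2}{2d}+p(\hat b_t-b_t).$$

So the variance of $G_t$ extends the baseline error to mechanisms that have no baseline.

**Theorem 2.** *Let the load be linear with Gaussian $\xi_s$, and let a quadratic consumer maximize $\mathbb E\sum_t\gamma^tG_t$, with $\gamma\in(0,1)$, under any mechanism. Suppose that, under its optimal strategy, $\mathbb EG_t^2$ and $\mathbb Er_t^2$ grow at most polynomially and $\frac1T\sum_{t\le T}\mathbb Er_t\to\bar r$. Then*

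$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\operatorname{Var}(G_t)\ge(d\bar r)^2(1-\gamma^2)h(\gamma)^2. \tag{10}$$

*For every $\bar r>0$, the optimal rule of Theorem 1 with $\Theta=B_\gamma$ and $p=d\bar r$ attains equality.*

*Remark 4 (Programs Without Losses).* Suppose that a program keeps each daily gain in $[0,M]$. For the Gaussian random walk, (10) gives $\bar r\le M/(2d\nu\sqrt{H_\gamma})$. The average reduction that such a program can buy therefore vanishes as the consumer becomes patient.

### C. Uncertain Discount Factor

If $\gamma$ is only known to lie in an interval, the proof of Theorem 1 shows that only constant rules are strategy-proof. We must then allow $\varepsilon>0$. Let $\mathcal E^*(\Gamma,\varepsilon)$ be the minimum error among rules that are $\varepsilon$-proof for every $\gamma\in\Gamma$. Let

$$\mathbf K(\chi)=\int_0^{\pi/2}(1-\chi^2\sin^2\varphi)^{-1/2}\,d\varphi$$

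be the complete elliptic integral.

**Theorem 3.** *Consider a quadratic consumer with a linear load.*

*(a) Suppose that $h_k\ge0$ for all $k$ and that the coefficients of $1/h$ grow at most polynomially. For every $\Gamma\subset[0,1)$ and $\varepsilon\ge0$,*

$$\mathcal E^*(\Gamma,\varepsilon)=\min\big\{\|F\|^2:\ |F(\gamma)-h(\gamma)|\le\varepsilon h(\gamma)\text{ for all }\gamma\in\Gamma\big\}. \tag{11}$$

*If this is finite, the time-invariant filter $1-F/h$ given by the minimizer is optimal among all rules.*

*(b) For the random walk, let $\Gamma=[\gamma_1,\gamma_2]$ with $0\le\gamma_1<\gamma_2<1$. Put $H_i=H_{\gamma_i}$ and*
$$\kappa=\frac{H_2}{2\,\mathbf K(H_1/H_2)}.$$
*For every $\varepsilon\in(0,1)$,*

$$\kappa\Big(\log\frac1\varepsilon-2\Big)\le\frac{\mathcal E^*(\Gamma,\varepsilon)}{\nu^2}\le\kappa\log\frac2\varepsilon+2H_2. \tag{12}$$

*For day-ahead rules, the same bounds hold with $1$ added on the right.*

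*Remark 5 (Comparison with Delay).* Withholding data for $D$ days, as in [9], corresponds to the filter $z^D$. Its error is $\nu^2D$, and it needs $D\ge\log(1/\varepsilon)/\log(1/\gamma_2)$, which is about $\frac12H_2\log(1/\varepsilon)$ for patient consumers.

Thus the logarithm in that method is unnecessary for finitely many discount factors, by (8), and necessary for an interval, by (12). Even for an interval, delay loses a factor of about $\mathbf K(H_1/H_2)\ge\pi/2$, and this factor grows without bound as the interval shrinks.

### D. Online Learning

We now drop all knowledge of the utility and the load process. Fix $\gamma,\alpha\in(0,1)$ and write $H=H_\gamma$.

Each day, the SO first posts $\hat b_t$. It then draws an independent indicator $I_t$ with $\Pr(I_t=1)=\alpha$. If $I_t=1$, no event is called, nothing is paid, and $q_t=b_t$. The value $b_t\in[-1,1]$ is determined before $I_t$ and may depend on the past in any way. Rules are now functions of $(q_s,I_s)_{s<t}$.

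Call a bounded rule *neutral* if $\sum_t\gamma^t\hat b_t$ has the same value on every history. The expected baseline credit after day $t$ is $p(1-\alpha)\mathbb E\sum_{k\ge1}\gamma^k\hat b_{t+k}$. For a neutral rule, no plan can change this quantity, so the rule is strategy-proof.

Let $f^1,f^2,\dots$ be neutral rules with $|f^i_t|\le1$, and let $\pi_i>0$ sum to one. Examples are fixed sequences, and any forecasters bounded by $1/3$ passed through (9) with $L_1=0$. Define

$$L^i_t=(1-\gamma)\sum_{k\ge0}\gamma^kf^i_{t+k},\qquad a^i_t=(1+\gamma)L^i_{t+1}-\gamma f^i_t.$$

By neutrality, $L^i_1$ is a constant, and $L^i_{t+1}=(L^i_t-(1-\gamma)f^i_t)/\gamma$ is known before day $t$. Direct substitution shows that $(f^i,a^i,L^i)$ satisfies (9).

> **Algorithm 1: All-Pass Baseline Learning**
>
> **Input:** $\gamma$, $\alpha$, the rules $f^i$ and the weights $\pi_i$.
>
> Set $\eta=\min\{\alpha/32,\ 1/(180H)\}$, $\lambda=\eta/\alpha$, $\mu_1=\pi$ and $L_1=\sum_i\pi_iL^i_1$.
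>
> **For** $t=1,2,\dots$
> 1. Form $a_t=\sum_i\mu_t(i)a^i_t$.
> 2. Compute $\hat b_t$ and $L_{t+1}$ by (9), and post $\hat b_t$.
> 3. Draw $I_t$, call an event if $I_t=0$, and observe $q_t$.
> 4. Set $\mu_{t+1}(i)\propto\mu_t(i)\exp\big(-\lambda I_t(f^i_t-q_t)^2\big)$.

The regret against rule $i$ is

$$R_T(i)=\mathbb E\sum_{t=1}^T\big[(\hat b_t-b_t)^2-(f^i_t-b_t)^2\big].$$

The consumer has the same optimal responses under all neutral rules. Hence the second term is the error that $f^i$ would really have incurred.

**Theorem 4.**

*(a) Algorithm 1 is neutral. For every consumer, every $T$ and every $i$,*

$$R_T(i)\le\Big(\frac{32}\alpha+180H\Big)\log\frac1{\pi_i}+\frac H3.$$

*(b) For every $l\ge1$, there is a family of $2^l$ neutral rules with the following property. For any rule under which $\mathbb E\sum_t\gamma^t\hat b_t$ does not depend on the consumer's strategy, there are a consumer, a $T$ and an $i$ with $R_T(i)\ge\frac l2\max\{1/\alpha,H\}$.*

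Thus the minimax regret against $N\ge2$ rules, uniformly over time, is of order $(1/\alpha+H)\log N$. The cost of incentives adds to the cost of exploration and does not multiply it. For $T>\log N$ and $\alpha=\sqrt{\log N/T}$, the regret plus the expected number of skipped events is $\mathcal O(\sqrt{T\log N}+H\log N)$.

**Corollary 1.** *There is a family $(f^i)$, depending only on $\gamma$, with the following property. For every $\alpha$, every $d>0$ and every quadratic consumer with an exogenous stationary baseline satisfying $|b_t|\le1/9$, the error of Algorithm 1 is at most the day-ahead optimum (5) for $\Theta=zB_\gamma$.*

The constant $1/9$ only fixes the unit of load.

## IV. Error and Regret Analysis

For a random sequence $X$, write $\mathcal M(X)=\limsup_T\frac1T\sum_{t\le T}\mathbb EX_t^2$. We begin with the properties of all-pass filters.

**Lemma 1.** *Let $\Theta=\prod_{j=1}^JB_{\beta_j}$ with $\beta_j\in[0,1)$, and let $\mathbb EX_t^2$ grow at most polynomially. Then:*

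*(i) $\Theta^*\Theta x=x$ for $x\in\mathcal S$, and $(\Theta\Theta^*X-X)_t\to0$ in mean square;*

*(ii) $\mathcal M(\Theta X)\le\mathcal M(X)$ and $\mathcal M(\Theta^*X)\le\mathcal M(X)$;*

*(iii) $\|(1-\Theta)/(1-z)\|^2=\sum_jH_{\beta_j}$.*

*Proof.* The coefficients $\theta_k$ decay geometrically. Since $|\Theta|=1$ on the unit circle, $\sum_k\theta_k\theta_{k+j}=\mathbf 1\{j=0\}$. This gives $\Theta^*\Theta=I$. With $X_t=0$ for $t\le0$, it also gives

$$X_t-(\Theta\Theta^*X)_t=\sum_{k\ge t}\theta_k\sum_{j\ge0}\theta_jX_{t-k+j}.$$

The inner sums are uniformly bounded in mean square, because $t-k+j\le j$. This proves (i).

Both $\Theta$ and $\Theta^*$ are contractions on $\ell^2$. The first $T$ terms of $\Theta X$ depend only on $X_{1:T}$, which proves the first half of (ii). For the second half, set $X_t$ to zero for $t>T+\sqrt T$. This changes each of the first $T$ terms of $\Theta^*X$ by an amount whose mean square is exponentially small in $\sqrt T$. Now apply the contraction to the truncated sequence.

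For (iii), write $\Theta=B_\beta\Theta_1$. Then

$$\frac{1-\Theta}{1-z}=\frac{1+\beta}{1-\beta z}+B_\beta\,\frac{1-\Theta_1}{1-z}.$$

The first term has squared norm $H_\beta$ and is orthogonal to every series that vanishes at $\beta$. Multiplication by $B_\beta$ preserves norms. The claim follows by induction. ∎

*Proof of Theorem 1.* (a) Identify $x\in\mathcal S$ with $\sum_tx_tz^t$, which is analytic in the unit disc. If $q$ and $q'$ agree before day $t$, then $\hat b(q)-\hat b(q')=z^tD(z)$ for some series $D(z)=\sum_kD_kz^k$.

For discount factor $\gamma$, condition (3) with $\varepsilon=0$ says that $D(\gamma)=0$. For the look-aheads $0,\dots,n-1$, it says that the first $n$ partial sums of the $D_k$ vanish, that is, $D_0=\dots=D_{n-1}=0$. Hence a rule is strategy-proof if and only if $D/\Theta$ is analytic in the disc for all such $t,q,q'$.

This clearly holds for $b^\circ+\Theta a$. Conversely, take a strategy-proof rule and set

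$$b^\circ=\hat b(0),\qquad a(q)=\frac{\hat b(q)-b^\circ}{\Theta}.$$

By the case $t=1$, $a(q)$ is analytic and vanishes at $0$. Dividing a series $x$ with $x(\gamma)=0$ by $z-\gamma$ gives the coefficients $\sum_{k\ge0}\gamma^kx_{j+1+k}$, $j\ge0$. So $a$ is measurable and takes values in $\mathcal S$. Finally, $a(q)-a(q')=z^tD/\Theta$, so $a(q)$ and $a(q')$ agree before day $t$. Thus $a$ is a rule.

If $\Gamma$ is an interval, the same argument gives $D\equiv0$, and the rule is constant.

(b) Take a strategy-proof rule with $\mathcal E<\infty$, and let $e=\hat b-b$. Then $\mathbb Ee_t^2=\mathcal O(t)$. By (a) and Lemma 1(i),

$$\Theta^*e=\Theta^*b^\circ+a-y.$$

The first two terms at day $t$ are functions of $q_{1:t}$. Therefore $\mathbb E(\Theta^*e)_t^2\ge\mathbb E\operatorname{Var}(y_t\mid q_{1:t})$, and Lemma 1(ii) gives $\mathcal E\ge\mathcal E^*$.

For the stated forecast, the truncation makes $a$ a rule. Its effect tends to zero in mean square when $C$ is large, since $\mathbb Ey_t^4$ grows at most polynomially. Moreover,

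$$\Theta a-b=\Theta(a-y)+(\Theta\Theta^*b-b). \tag{13}$$

Lemma 1 now gives $\mathcal E\le\mathcal M(a-y)=\mathcal E^*$.

(c) Here $q_{1:t}$ and $\xi_{1:t}$ determine each other, so

$$y_t-\mathbb E[y_t\mid q_{1:t}]=\sum_{j\ge1}c_j\xi_{t+j},\qquad c_j=\sum_{k\ge0}\theta_{j+k}h_k,$$

and $\mathcal E^*=\sum_jc_j^2$. We use $B_\gamma=-\gamma+(1-\gamma^2)\sum_{k\ge1}\gamma^{k-1}z^k$.

- For $\Theta=B_\gamma$, we get $c_j=(1-\gamma^2)\gamma^{j-1}h(\gamma)$, which gives (6).
- For $\Theta=zB_\gamma$, we get $c_1=((1-\gamma^2)h(\gamma)-h_0)/\gamma$ and $c_j=(1-\gamma^2)\gamma^{j-2}h(\gamma)$ for $j\ge2$. Summing the squares gives (7).
- For the random walk, $\Theta(1)=1$ shows that the $c_j/\nu$ are the coefficients of $(1-\Theta)/(1-z)$. Since $z=B_0$ and $H_0=1$, Lemma 1(iii) gives (8). ∎

Next, we extract a single time-invariant filter from an arbitrary nonlinear, time-varying process.

**Lemma 2.** *Let $\mathcal M(X)<\infty$ and $F_s(z)=\sum_{k\ge0}\mathbb E[X_{s+k}\xi_s]z^k$. There is a filter $F$ with $\|F\|^2\le\mathcal M(X)$ such that, along a subsequence of $T$, $\frac1T\sum_{s\le T}F_s(\gamma)\to F(\gamma)$ for all $\gamma\in[0,1)$.*

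*Proof.* Let $F^T_k$ be the coefficients of $\frac1T\sum_{s\le T}F_s$. The $\xi_s$ are orthonormal, so the Jensen and Bessel inequalities give

$$\sum_{k\le J}(F^T_k)^2\le\frac1T\sum_{s\le T}\sum_{k\le J}\big(\mathbb E[X_{s+k}\xi_s]\big)^2\le\frac1T\sum_{t\le T+J}\mathbb EX_t^2.$$

In particular, $(F^T_k)^2=\mathcal O(1+k)$ uniformly in $T$. Choose a subsequence along which every coefficient converges. Dominated convergence gives convergence at each $\gamma$. Letting $T\to\infty$ and then $J\to\infty$ gives the norm bound. ∎

*Proof of Theorem 2.* Fix a day $s$ and a number $\delta$. The consumer can follow its optimal strategy as if $\xi_s$ had been $\xi_s+\delta$. Its imagined baseline on day $t$ then exceeds the true one by $\delta h_{t-s}$, where $h_k=0$ for $k<0$. Its true reduction is smaller than the imagined one by the same amount.

After a Gaussian change of variables, the payoff from this deviation is

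$$\mathbb E\Big[e^{\delta\xi_s-\delta^2/2}\sum_t\gamma^t\Big(G_t+d\delta h_{t-s}r_t-\frac d2\delta^2h_{t-s}^2\Big)\Big],$$

where $G_t$ and $r_t$ are those of the optimal strategy. The series converge in mean square, so this expression is differentiable in $\delta$. It is maximal at $\delta=0$. Since $\mathbb E[G_t\xi_s]=0$ for $t<s$, the first-order condition reads

$$\sum_{k\ge0}\gamma^k\,\mathbb E[G_{s+k}\xi_s]=-d\sum_{k\ge0}\gamma^kh_k\,\mathbb Er_{s+k}.$$

We may assume that the left side of (10) is finite. Apply Lemma 2 to $X_t=G_t-\mathbb EG_t$. The averages $\frac1T\sum_{s\le T}\mathbb Er_{s+k}$ tend to $\bar r$ and are $\mathcal O(1+k)$ uniformly in $T$. Hence $F(\gamma)=-d\bar r\,h(\gamma)$, and (1) gives (10).

For the rule of Theorem 1, $\operatorname{Var}(G_t)\le p^2\mathbb E(\hat b_t-b_t)^2$. Equality in (10) then follows from (6). ∎

*Proof of Theorem 3(a).* Take an $\varepsilon$-proof rule with $\mathcal E<\infty$. Fix $\gamma\in\Gamma$ and a day $s$, and let $\Phi=\sum_k\gamma^k\hat b_{s+k}$. Let $\Phi'$ be the same quantity with $\xi_s$ replaced by an independent copy $\xi_s'$. By (3) and $h_k\ge0$, we have $|\Phi-\Phi'|\le\varepsilon h(\gamma)|\xi_s-\xi_s'|$. Therefore

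$$|\mathbb E[\Phi\xi_s]|=\tfrac12\big|\mathbb E[(\Phi-\Phi')(\xi_s-\xi_s')]\big|\le\varepsilon h(\gamma). \tag{14}$$

Apply Lemma 2 to $X=b-\hat b$, for which $F_s(\gamma)=h(\gamma)-\mathbb E[\Phi\xi_s]$. The limit $F$ is feasible in (11) and satisfies $\|F\|^2\le\mathcal E$.

Conversely, let $F$ be feasible with finite norm. Put $\Psi=1-F/h$ and $\hat b=\Psi(q+p/d)$. The left side of (3) equals $|\Psi(\gamma)|\,\big|\sum_k\gamma^k(q_{t+k}-q'_{t+k})\big|$, and $|\Psi(\gamma)|\le\varepsilon$ on $\Gamma$. So the rule is $\varepsilon$-proof. Also $b-\hat b=F\xi$, so $\mathcal E=\|F\|^2$. The minimum is attained because the feasible set is closed and convex in $\ell^2$. ∎

For the random walk, we rescale so that $\nu=1$. Then (11) asks for the least value of $\|(1-\Psi)/(1-z)\|^2$ subject to $|\Psi|\le\varepsilon$ on $\Gamma$. The next two lemmas bound this value. Write $\chi=H_1/H_2$. The map $x=(1+z)/(1-z)$ sends the unit disc to the right half-plane and $\Gamma$ to $[H_1,H_2]$.

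**Lemma 3.** *If $\|F\|<\infty$ and $\Psi=1-(1-z)F$ satisfies $|\Psi|\le\varepsilon<1$ on $[\gamma_1,\gamma_2]$, then $\|F\|^2\ge\kappa(\log(1/\varepsilon)-2)$.*

*Proof.* Let $A=\log(1/\varepsilon)-2$, and assume that $A>0$. On the disc slit along $\Gamma$, define

$$\omega(z)=\frac{H_2}{\mathbf K(\chi)}\operatorname{Re}\int_x^\infty\frac{du}{\sqrt{(u^2-H_1^2)(u^2-H_2^2)}},$$

where the root behaves like $u^2$ at infinity. The differential is purely imaginary along the imaginary axis and along $[H_1,H_2]$. The substitution $u=H_2/\sin\varphi$ shows that its integral from $H_2$ to $\infty$ is $\mathbf K(\chi)/H_2$. Thus $\omega$ is single-valued and harmonic, with boundary values $0$ on the circle and $1$ on $\Gamma$. For large real $x$, the integral is asymptotic to $1/x$. Hence

$$\omega(\rho)\sim\kappa(1-\rho)\quad\text{as }\rho\uparrow1. \tag{15}$$

Now consider the subharmonic function

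$$v=\log|\Psi|+\operatorname{Re}(1-\Psi).$$

On $\Gamma$, we have $v\le\log\varepsilon+1+\varepsilon\le-A$. Throughout the disc, the inequality $\log|\Psi|\le(|\Psi|^2-1)/2$ gives $v\le|1-\Psi|^2/2$.

Let $Q$ be the Poisson integral of the boundary values of $|1-\Psi|^2$. Since $1-\Psi$ has square-summable coefficients, $|1-\Psi|^2\le Q$ in the disc. So $v-Q/2$ is subharmonic, is at most $0$ everywhere, and is at most $-A$ on $\Gamma$. The maximum principle on the slit disc gives

$$A\omega\le Q/2-v. \tag{16}$$

We evaluate (16) at $\rho\uparrow1$. For $|\zeta|=1$, we have $|\zeta-\rho|^2=(1-\rho)^2+\rho|1-\zeta|^2$. Therefore

$$Q(\rho)=\int_{|\zeta|=1}\frac{1-\rho^2}{|\zeta-\rho|^2}\,|1-\zeta|^2|F(\zeta)|^2\,\frac{|d\zeta|}{2\pi}\le\frac{1-\rho^2}{\rho}\|F\|^2.$$

Applying (1) to the tails of $F$ shows that $(1-\rho)F(\rho)^2\to0$. Hence $(1-\Psi(\rho))^2=o(1-\rho)$. Since $\log(1-u)+u=\mathcal O(u^2)$ near $0$, it follows that $v(\rho)=o(1-\rho)$. Dividing (16) by $1-\rho$ and using (15), we obtain $A\kappa\le\|F\|^2$. ∎

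**Lemma 4.** *For $\varepsilon\in(0,1)$, there is a product $\Psi=\prod_jB_{\beta_j}$ with $\beta_j\in[\gamma_1,\gamma_2]$ such that $|\Psi|\le\varepsilon$ on $[\gamma_1,\gamma_2]$ and $\sum_jH_{\beta_j}\le\kappa\log(2/\varepsilon)+2H_2$.*

*Proof.* Put $\chi'=\sqrt{1-\chi^2}$, $\mathbf K=\mathbf K(\chi)$ and $\mathbf K'=\mathbf K(\chi')$. We use Zolotarev's theorem in the following form; see [21] for the extremal points and [22, Cor. 3.2] for the bound. For $J\ge1$, the points

$$x_j=H_2\operatorname{dn}\Big(\frac{2j-1}{2J}\mathbf K',\chi'\Big)\in[H_1,H_2],\qquad j=1,\dots,J,$$

where $\operatorname{dn}$ is the Jacobi elliptic function with modulus $\chi'$, satisfy

$$\max_{x\in[H_1,H_2]}\prod_{j=1}^J\Big|\frac{x-x_j}{x+x_j}\Big|\le2e^{-J\pi\mathbf K/\mathbf K'}.$$

Define $\beta_j$ by $H_{\beta_j}=x_j$. Then $B_{\beta_j}(z)=(x-x_j)/(x+x_j)$. The choice $J=\lceil\frac{\mathbf K'}{\pi\mathbf K}\log\frac2\varepsilon\rceil$ gives $|\Psi|\le\varepsilon$ on $\Gamma$.

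On $[0,\mathbf K']$, the function $\operatorname{dn}$ decreases from $1$ and has integral $\pi/2$. Comparing the sum with the integral, and using $\mathbf K'\ge\pi/2$, we get

$$\sum_jx_j\le H_2+\frac{J\pi H_2}{2\mathbf K'}\le\kappa\log\frac2\varepsilon+2H_2.\qquad∎$$

*Proof of Theorem 3(b).* The lower bound follows from (11) and Lemma 3. The upper bound follows from (11), Lemma 4 and Lemma 1(iii). Replacing $\Psi$ by $z\Psi$ makes the rule day-ahead and adds $H_0=1$ to the error. ∎

*Remark 6 (Manipulated Data).* The law (12) persists when the error is evaluated at the consumer's best response. By Remark 1, that response is within $\varepsilon p/d$ of the unmanipulated load. For the random walk, (14) then holds with $\varepsilon$ replaced by $\varepsilon(1+\sqrt2\,\varepsilon p/(d\nu))$. Under the filter of Lemma 4, the consumer shifts its load by the constant $p\Psi(\gamma)/d$, which adds at most $(\varepsilon p/d)^2$ to the error.

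It remains to analyze the online algorithm. Its baseline is the usual weighted average of the rules, plus a correction that restores neutrality. We show that the gain from averaging pays for this correction.

*Proof of Theorem 4(a).* We have $|L^i_t|\le1$ and $|a^i_t|\le3$. Hence $|L_t|\le3$ and $|\hat b_t|\le9$. By (9), $(1-\gamma)\hat b_t=L_t-\gamma L_{t+1}$. This telescopes to $\sum_t\gamma^{t-1}\hat b_t=L_1/(1-\gamma)$, so the algorithm is neutral.

Let $\langle\mu,\cdot\rangle$ and $\operatorname{Var}_\mu$ denote the mean and variance over the index $i$. Define

$$\bar f_t=\langle\mu_t,f^\cdot_t\rangle,\qquad V_t=\operatorname{Var}_{\mu_t}(f^\cdot_t),\qquad U_t=\operatorname{Var}_{\mu_t}(L^\cdot_{t+1}),$$

and put $\mathcal V=\sum_{t\le T}\mathbb EV_t$. On $[-1,1]$, the loss $\ell_t(x)=(x-b_t)^2$ takes values in $[0,4]$ and is $4$-Lipschitz. All these objects are determined before $I_t$.

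*Step 1: the weighted average.* Under $\mu_t$, the loss $\ell_t(f^i_t)$ has mean $\ell_t(\bar f_t)+V_t$ and variance at most $16V_t$. Using $e^u\le1+u+u^2$ for $u\le1$ and $\lambda\le1/32$, we get

$$\log\langle\mu_t,e^{-\lambda\ell_t(f^\cdot_t)}\rangle\le-\lambda\big(\ell_t(\bar f_t)+V_t/2\big).$$

Over the days with $I_t=1$, the left sides add up to at least $\log\pi_i-\lambda\sum_tI_t\ell_t(f^i_t)$. Taking expectations and using $\alpha\lambda=\eta$,

$$\mathbb E\sum_{t\le T}\big[\ell_t(\bar f_t)-\ell_t(f^i_t)\big]\le\frac1\eta\log\frac1{\pi_i}-\frac{\mathcal V}2. \tag{17}$$

*Step 2: the correction.* Let $Z_t=L_t-\langle\mu_t,L^\cdot_t\rangle$ and $\Delta_t=\langle\mu_{t+1}-\mu_t,L^\cdot_{t+1}\rangle$. The algorithm and each rule satisfy (9), so

$$\hat b_t-\bar f_t=(1+\gamma)Z_t,\qquad Z_{t+1}=\gamma Z_t-\Delta_t,\qquad Z_1=0.$$

Therefore $\sum_{t\le T}|\hat b_t-\bar f_t|\le H\sum_{t<T}|\Delta_t|$.

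If $I_t=0$, then $\Delta_t=0$. If $I_t=1$, then $\mu_{t+1}(i)=\mu_t(i)\phi(f^i_t)$, where $\phi$ is $e^{-\lambda\ell_t}$ divided by a normalizer in $[e^{-4\lambda},1]$. Thus $\phi\ge1-4\lambda$, and $\phi$ has Lipschitz constant at most $4\lambda e^{4\lambda}\le5\lambda$. In this case $\Delta_t$ is the covariance of $\phi(f^\cdot_t)$ and $L^\cdot_{t+1}$ under $\mu_t$. Hence $|\Delta_t|\le5\lambda I_t\sqrt{V_tU_t}$, and

$$\mathbb E\sum_{t\le T}|\hat b_t-\bar f_t|\le\frac52H\eta\Big(\mathcal V+\sum_{t<T}\mathbb EU_t\Big). \tag{18}$$

*Step 3: bounding $U_t$.* We have $\mu_{t+1}\ge(1-4\lambda I_t)\mu_t$ and $L^i_{t+1}=(1-\gamma)f^i_{t+1}+\gamma L^i_{t+2}$. By convexity of the variance,

$$(1-4\lambda I_t)U_t\le\operatorname{Var}_{\mu_{t+1}}(L^\cdot_{t+1})\le(1-\gamma)V_{t+1}+\gamma U_{t+1}.$$

Take expectations and sum over $t<T$. Since $U_T\le1$,

$$(1-\gamma-4\eta)\sum_{t<T}\mathbb EU_t\le(1-\gamma)\mathcal V+1.$$

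As $4\eta\le(1-\gamma)/2$, it follows that $\sum_{t<T}\mathbb EU_t\le2\mathcal V+2H$.

Finally, $|\ell_t(\hat b_t)-\ell_t(\bar f_t)|\le12|\hat b_t-\bar f_t|$. By (18), the correction costs at most

$$30H\eta(3\mathcal V+2H)\le\frac{\mathcal V}2+\frac H3.$$

Adding this to (17) proves the bound. ∎

*Proof of Theorem 4(b).* Choose $M$ so that $(1-\gamma^M)^2>1/2$ and $1-(1-\alpha)^M>1/2$. Divide the first $lM$ days into $l$ blocks of length $M$. Let $b_t=\xi_j$ on block $j$, where the $\xi_j$ are independent uniform signs, and let $b_t=0$ afterwards. Take the $2^l$ possible sequences as the family, so that one member has zero loss.

Let the consumer be quadratic, with load confined to $[-1,1]$ and $p/d\ge2$. It consumes $-1$ on every event day, so those days reveal nothing. Let $e=b-\hat b$. We may assume that $\sum_t\mathbb Ee_t^2<\infty$.

Up to and including the first non-event day of block $j$, the posted baseline is independent of $\xi_j$. The expected loss on that block is therefore at least $\sum_{k<M}(1-\alpha)^k>1/(2\alpha)$.

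Next, let $s_j$ be the first day of block $j$, and put $F_j(z)=\sum_k\mathbb E[e_{s_j+k}\xi_j]z^k$. Changing $\xi_j$ only changes the consumer's strategy from day $s_j$ onward. By the hypothesis on the rule, $\mathbb E[\xi_j\sum_k\gamma^k\hat b_{s_j+k}]=0$. Hence $F_j(\gamma)=(1-\gamma^M)/(1-\gamma)$. Bessel's inequality and (1) give

$$\sum_t\mathbb Ee_t^2\ge\sum_{j=1}^l\|F_j\|^2\ge lH(1-\gamma^M)^2>\frac{lH}2.$$

Thus the total expected loss exceeds $\frac l2\max\{1/\alpha,H\}$. The claim follows for some choice of signs and some finite $T$. ∎

*Proof of Corollary 1.* As forecasters, take all polynomials with rational coefficients in the values $(q_s,I_s)$ of finitely many preceding days. Set missing initial values to zero, and clip the output to $[-1/3,1/3]$. Passing these forecasters through (9) with $L_1=0$ gives a countable family of neutral rules bounded by $1$. Assign them any positive weights.

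Let $y=B_\gamma^*b$, so that $|y_t|\le1/3$. By stationarity, the optimum (5) for $\Theta=zB_\gamma$ is the decreasing limit, as $k\to\infty$, of

$$\sigma_k^2=\mathbb E\operatorname{Var}(y_t\mid b_{t-k},\dots,b_{t-1}).$$

The algorithm is strategy-proof, so $b_s=q_s+(1-I_s)p/d$. Polynomials are dense in $L^2$ of a compactly supported law, and clipping can only reduce the distance to $y_t$. Thus, for all $k$ and $\delta>0$, some forecaster $a$ in the family has $\mathcal M(a-y)\le\sigma_k^2+\delta$.

By (13) and Lemma 1, the corresponding rule $B_\gamma a$ has error at most $\sigma_k^2+\delta$. The regret bound in Theorem 4(a) does not grow with $T$, so the same holds for Algorithm 1. Let $\delta\to0$ and $k\to\infty$. ∎

## V. Conclusion

In this work, we determined what it costs to make a learned baseline immune to manipulation. The strategy-proof rules are exactly the all-pass filtered forecasts, and their minimum error is the prediction error of a transformed load. For Gaussian loads, no other mechanism improves on this limit. An online algorithm reaches the day-ahead limit on bounded stationary loads without knowing the consumer's utility or load process.

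The results assume a given price and two-sided settlement. Exact strategy-proofness also requires the discount factor to lie in a known finite set. Theorem 3 shows that this requirement is inherent, and gives the optimal substitute when a single rule must serve an interval of discount factors. Menus that elicit the discount factor, and joint learning of the price, are not treated here.
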